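# Stochastic Topology Optimization of Plane Trusses with Misplaced Nodes: How Fast May the Penalty Grow?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stress constrained weight minimization of plane trusses whose $n$ free nodes are randomly misplaced. The penalty function approach of Evgrafov and Patriksson bounds the member volumes from below by $\varepsilon$ and penalizes stress violations with a parameter $\mu(\varepsilon)\to\infty$. Under a Lipschitz assumption on the forces, it is known to converge if $\varepsilon\mu(\varepsilon)\to0$. We find the exact condition when that assumption is dropped. Let the free nodes have a bounded joint density with bounded support, let the supports and contact normals be deterministic, and let the other data be bounded. Then the method converges on all feasible problems, cables and unilateral contact included, if and only if
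$$\mu(\varepsilon)\,\sqrt{\varepsilon}\,|\log\varepsilon|^{\,n-1}\to0 .$$
Otherwise its limit designs can be too heavy by an arbitrarily large factor. For $\mu(\varepsilon)=\varepsilon^{-\alpha}$ with $\alpha\ge1/2$, this happens with four bars and one deterministic load. On the same examples the classic $\varepsilon$-relaxation fails for every positive vanishing lower bound. Sufficiency rests on a sharp tail estimate, of order $T^{-1}(\log T)^{n-1}$, for the force amplification in statically determinate plane trusses with such nodes.

**Key words** Stochastic programming – stress constraints – penalty function – manufacturing errors – rigidity matrix – graphic statics

## 1 Introduction and notation

In this paper we determine how far the penalty function approach of Evgrafov and Patriksson (2003) extends to plane trusses with manufacturing errors. Their model allows random kinematic matrices, and such errors are among its motivations. Their convergence result (Theorem 2.4), however, needs a directional Lipschitz property of the forces (Assumption 1), and they leave its general validity unsettled.

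Uncertain node locations have been studied in compliance optimization by Guest and Igusa (2008) and Hashimoto and Kanno (2015). Under stress constraints they cause a particular difficulty. Ground structures usually contain collinear bars, so a perturbed design may be close to a mechanism. Its displacements can then be very large while its stresses stay admissible. A member of volume $\varepsilon$ that obstructs these displacements changes the forces in the thick members by an amount of order one. What matters is the probability of this event.

We show that for $n$ free nodes with a bounded joint density, the worst case of this effect on the expected penalty is of order
$$\psi_n(\varepsilon):=\sqrt\varepsilon\,|\log\varepsilon|^{\,n-1}.$$
Consequently, a parameter $\mu(\varepsilon)\to\infty$ works for all feasible problems satisfying assumptions (G1) and (G2) below if and only if $\mu(\varepsilon)\psi_n(\varepsilon)\to0$ (Theorems 2.4 and 3.4). In particular, $\mu(\varepsilon)=\varepsilon^{-\alpha}$ with $\alpha>0$ works exactly when $\alpha<1/2$, whatever the size of the truss. The choice $\alpha=0.8$, which Evgrafov and Patriksson use in computations with deterministic geometry, fails when a single node is misplaced. Our example for $n=1$ has a deterministic load; for $n\ge2$ the load depends on the node positions.

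To prove that no truss behaves worse than our examples, we must control the inverse of a random rigidity matrix. Heavy-tailed responses of isostatic networks were observed numerically by Moukarzel (1998), who explained them by repeated lever action. Yan et al. (2017) obtained the Cauchy law for a single lever and modelled large networks by products of random matrices. Our examples use the same amplification. For an arbitrary topology, the inequality of Carbery and Wright (2001), applied to the determinant, gives a tail exponent of only $1/(2n)$. We obtain the exponent $1$ and the exact power of the logarithm (Theorem 2.3). We know of no earlier estimate for all plane trusses whose exponent is independent of $n$.

The rest of this section describes the model. Section 2 proves convergence of the penalization. Section 3 constructs the matching examples and draws consequences for the $\varepsilon$-relaxation. The tail estimate is proved in the appendix.

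### 1.1 Mechanical equilibrium

Let $(\Omega,\mathscr S,\mathrm P)$ be a complete probability space. The ground structure has finitely many pinned supports and $n\ge1$ free nodes, with positions $\mathbf p(\omega)=(\mathbf p_1,\dots,\mathbf p_n)\in\mathbb R^{2n}$. A *member* $e=(v,w)$ is a bar or a cable joining a free node $v$ to another free node or to a support $w$. Put
$$\mathbf d_e=\mathbf p_v-\mathbf p_w,\qquad \ell_e=|\mathbf d_e|,\qquad \gamma_e=\mathbf d_e/\ell_e .$$
For displacements $\mathbf u\in\mathbb R^{2n}$, extended by zero at the supports, define
$$\mathsf R_e\mathbf u=\mathbf d_e\cdot(\mathbf u_v-\mathbf u_w),\qquad \mathsf B_e=\mathsf R_e/\ell_e^2 .$$
The rows $\mathsf R_e$ form the *rigidity matrix* $\mathsf R$, and $\mathsf B_e\mathbf u$ is the strain. Frictionless obstacles are described by a matrix $\mathsf C$ with rows of the form $\mathbf u\mapsto\nu\cdot\mathbf u_v$, where $\nu$ is a unit normal. We assume quasi-orthogonality, $\mathsf C\mathsf C^T=\mathsf I$.

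A *design* $\mathbf x\ge\mathbf 0$ lists the member volumes. Its state solves the complementary energy problem $(\mathscr C)_{\mathbf x}(\omega)$:
$$\begin{cases}\displaystyle\min_{(\mathbf s,\lambda)}\ \mathscr E_{\mathbf x}(\mathbf s,\lambda):=\sum_e\Big(\frac{s_e^2}{2E_ex_e}+h_es_e\Big)+\mathbf g^T\lambda\\[2mm] \text{s.t. }\ \sum_e\mathsf B_e^Ts_e+\mathsf C^T\lambda=\mathbf f,\quad\lambda\ge\mathbf 0,\\ \phantom{\text{s.t. }\ } s_e\ge0\text{ for cables},\quad s_e=0\text{ if }x_e=0,\end{cases}$$
with the convention $0/0=0$. Here

- $s_e$ is the axial force multiplied by the length, and $\lambda$ collects the contact forces;
- $E_e(\omega)>0$ is Young's modulus;
- $h_e(\omega)\ge0$ is the slack per unit length, with $h_e=0$ for bars;
- $\mathbf g(\omega)\ge\mathbf 0$ collects the gaps, and $\mathbf f(\omega)$ is the load.

This is the model of Evgrafov and Patriksson (2003), with a common notation for bars and cables. Since $\lambda=\mathsf C(\mathbf f-\sum_e\mathsf B_e^Ts_e)$, the problem has a unique solution whenever it is feasible.

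We make two assumptions.

**(G1)** The vector $\mathbf p$ has a bounded density with bounded support in $\mathbb R^{2n}$. The supports and $\mathsf C$ are deterministic.

**(G2)** The functions $\mathbf f$, $\mathbf g$, $h_e$, $E_e$, $1/E_e$ and $1/\ell_e$ are measurable and essentially bounded.

No independence is required. The letter $K$ denotes constants that may depend on the problem, but not on $\omega$, $\varepsilon$ or $T$.

### 1.2 Weight minimization under stress constraints

Let $\overline\sigma_e>0$ be the stress limits, $\rho_e>0$ the material densities, and $\overline{\mathbf x}$ finite upper bounds. If $(\mathbf s,\lambda)$ solves $(\mathscr C)_{\mathbf x}(\omega)$, put
$$G(\mathbf x,\omega):=\sum_e\frac{[\,|s_e|-\overline\sigma_ex_e]_+^2}{x_e}.$$
Put $G=+\infty$ if $(\mathscr C)_{\mathbf x}(\omega)$ is infeasible. As a semialgebraic function of the data, $G$ is measurable in $\omega$. Let $\Gamma(\mathbf x):=\int_\Omega G(\mathbf x,\omega)\,\mathrm P(d\omega)$. The problem with almost sure stress constraints is
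$$(\mathscr P)\qquad\min\ w(\mathbf x):=\sum_e\rho_ex_e\quad\text{s.t.}\quad\mathbf 0\le\mathbf x\le\overline{\mathbf x},\quad\Gamma(\mathbf x)=0 .$$
We write $\operatorname{val}$ for optimal values.

## 2 Penalization

The classic approximation of $(\mathscr P)$ is the $\varepsilon$-relaxation of Cheng and Guo (1997), whose convergence was proved by Petersson (2001). Patriksson and Petersson (2002) covered unilateral constraints with discrete measures. Evgrafov et al. (2003) covered general random loads without unilateral constraints. The alternative of Evgrafov and Patriksson (2003) is
$$(\mathscr P^\varepsilon)\qquad\min\ w(\mathbf x)+\mu(\varepsilon)\Gamma(\mathbf x)\quad\text{s.t.}\quad\varepsilon\mathbf 1\le\mathbf x\le\overline{\mathbf x}+\varepsilon\mathbf 1,$$
where $\mu(\varepsilon)>0$. They prove that limit points of its solutions solve $(\mathscr P)$ if $\mu(\varepsilon)\to\infty$ and $\varepsilon\mu(\varepsilon)\to0$. Besides bounded data and a strictly positive feasible design, they use their Assumption 1. It requires that moving a feasible design by $\varepsilon$ in a positive direction changes the forces by at most $\varepsilon\tau(\omega)$, with $\tau\in L_2$. This gives $\Gamma(\mathbf x+\varepsilon\mathbf 1)=O(\varepsilon)$, and it is this estimate that we have to replace.

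The first lemma is a version of the closedness results in the papers just cited. It does not use (G1).

**Lemma 2.1** *The function $\Gamma$ is lower semicontinuous on the nonnegative orthant.*

*Proof* By Fatou's lemma it suffices to consider $G(\cdot,\omega)$. Let $\mathbf x^k\to\mathbf x$ with $G(\mathbf x^k,\omega)\le a<\infty$, and let $(\mathbf s^k,\lambda^k)$ be the states. Then $|s^k_e|\le\overline\sigma_ex^k_e+\sqrt{ax^k_e}$. Hence a subsequence of the states converges to a pair $(\mathbf s,\lambda)$ that is feasible in $(\mathscr C)_{\mathbf x}(\omega)$.

Any feasible pair $(\mathbf s',\lambda')$ of that problem is feasible for $\mathbf x^k$ when $k$ is large. Dropping the nonnegative terms with $x_e=0$, we get along the subsequence
$$\mathscr E_{\mathbf x}(\mathbf s,\lambda)\le\liminf_k\mathscr E_{\mathbf x^k}(\mathbf s^k,\lambda^k)\le\lim_k\mathscr E_{\mathbf x^k}(\mathbf s',\lambda')=\mathscr E_{\mathbf x}(\mathbf s',\lambda').$$
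Thus $(\mathbf s,\lambda)$ is the state of $\mathbf x$. Dropping the same terms in $G$ gives $G(\mathbf x,\omega)\le a$. ∎

Let $\mathsf A(\mathbf p)$ be the matrix consisting of the rows $\mathsf R_e/\ell_e$ and the rows of $\mathsf C$. Define
$$\kappa(\mathbf p):=\max_H\|\mathsf A_H(\mathbf p)^+\|,$$
where $H$ runs over the nonempty linearly independent sets of rows and $^+$ denotes the pseudoinverse. Mechanically, $\kappa$ is the largest ratio of internal forces to load in a statically determinate substructure.

**Lemma 2.2** *Assume* (G1) *and* (G2)*, and let $\mathbf x$ be feasible in $(\mathscr P)$. Then almost surely, for all $\varepsilon>0$,*
$$G(\mathbf x+\varepsilon\mathbf 1,\omega)\le K\min\{1,\varepsilon\kappa(\mathbf p)^2\}.$$

*Proof* Let $(\mathbf s,\lambda)$ be the state of $\mathbf x$. The multipliers $\mathbf u$ of the equilibrium equation form a nonempty polyhedron, given by

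- $\mathsf B_e\mathbf u=h_e+s_e/(E_ex_e)$ for bars with $x_e>0$ and cables with $s_e>0$;
- $\mathsf B_e\mathbf u\le h_e$ for cables with $x_e>0$ and $s_e=0$;
- $\mathsf C\mathbf u\le\mathbf g$, with equality where $\lambda$ is positive.

Multiply the member rows by $\ell_e$. All rows are then rows of $\mathsf A$, and the right-hand sides are uniformly bounded because $|s_e|\le\overline\sigma_ex_e$. We argue as for the error bound of Hoffman (1952). The point $\mathbf u$ of least norm lies in the span of its active rows. It therefore equals $\mathsf A_H^+\mathbf b_H$, where $H$ is a basis of these rows and $\mathbf b_H$ the corresponding right-hand side. Hence $|\mathbf u|\le K\kappa$.

For a design $\mathbf y$, the dual objective of $(\mathscr C)_{\mathbf y}(\omega)$ at this $\mathbf u$ is
$$\Pi_{\mathbf y}=\mathbf f^T\mathbf u-\tfrac12\sum_eE_ey_et_e^2,$$
where $t_e=\mathsf B_e\mathbf u$ for bars and $t_e=[\mathsf B_e\mathbf u-h_e]_+$ for cables. We have $\Pi_{\mathbf x}=\mathscr E_{\mathbf x}(\mathbf s,\lambda)$.

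Take $\mathbf y=\mathbf x+\varepsilon\mathbf 1$. The pair $(\mathbf s,\lambda)$ is feasible for $\mathbf y$, so $\mathbf y$ has a state $(\mathbf s',\lambda')$. Optimality in a convex quadratic program gives
$$\sum_e\frac{(s'_e-s_e)^2}{2E_ey_e}\le\mathscr E_{\mathbf y}(\mathbf s,\lambda)-\mathscr E_{\mathbf y}(\mathbf s',\lambda')=:\Delta .$$
Since $[\,|s_e'|-\overline\sigma_ey_e]_+\le|s'_e-s_e|$, we obtain $G(\mathbf y,\omega)\le K\Delta$. Energies are nonnegative and decrease with the volumes, so $\Delta\le\mathscr E_{\mathbf x}(\mathbf s,\lambda)\le K$. By weak duality we also have
$$\Delta\le\Pi_{\mathbf x}-\Pi_{\mathbf y}=\tfrac\varepsilon2\sum_eE_et_e^2\le K\varepsilon\kappa^2.\qquad∎$$

The key estimate is the following one, proved in the appendix.

**Theorem 2.3** *For every plane ground structure satisfying* (G1) *there is a constant $K$ such that*
$$\mathrm P(\kappa>T)\le K\,T^{-1}(\log T)^{n-1},\qquad T\ge2 .$$

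We can now prove the first half of the main result.

**Theorem 2.4** *Assume* (G1) *and* (G2)*, and let $(\mathscr P)$ be feasible. Suppose that $\mu(\varepsilon)\to\infty$ and $\mu(\varepsilon)\psi_n(\varepsilon)\to0$ as $\varepsilon\to0$. Then the problems $(\mathscr P^\varepsilon)$ have optimal solutions, $\operatorname{val}(\mathscr P^\varepsilon)\to\operatorname{val}(\mathscr P)$, and every limit point of these solutions solves $(\mathscr P)$.*

*Proof* By Lemma 2.1 and compactness, $(\mathscr P)$ has a solution $\mathbf x^*$ and $(\mathscr P^\varepsilon)$ has a solution $\mathbf x^\varepsilon$. For $\varepsilon\le1/4$, Lemma 2.2 and Theorem 2.3 give
$$\Gamma(\mathbf x^*+\varepsilon\mathbf 1)\le K\varepsilon\int_0^{1/\sqrt\varepsilon}2T\,\mathrm P(\kappa>T)\,dT\le K\psi_n(\varepsilon).$$
Therefore
$$\operatorname{val}(\mathscr P^\varepsilon)\le\operatorname{val}(\mathscr P)+\varepsilon w(\mathbf 1)+K\mu(\varepsilon)\psi_n(\varepsilon).\tag{2.1}$$
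In particular, $\Gamma(\mathbf x^\varepsilon)\le K/\mu(\varepsilon)\to0$. By Lemma 2.1, all limit points of $\mathbf x^\varepsilon$ are feasible in $(\mathscr P)$. Hence $\liminf w(\mathbf x^\varepsilon)\ge\operatorname{val}(\mathscr P)$. Together with (2.1), this proves the claims. ∎

## 3 The lower bound

### 3.1 A staircase truss

Fix $n\ge1$ and $\Lambda\ge1$. Let $\eta\in(0,0.02]$ be a sufficiently small absolute constant. The constants implied by $O(\eta)$ below are absolute.

Put $\tau_j=(1,0)$ for odd $j$ and $\tau_j=(0,1)$ for even $j$. The free nodes $\mathbf p_1,\dots,\mathbf p_n$ are independent, and $\mathbf p_j$ is uniform on the disc of radius $\eta$ about $\bar{\mathbf p}_j=\tau_1+\dots+\tau_j$. The point $\mathbf p_0=\mathbf 0$ is a support. For each $j$ there are four bars:

- the *short bar* $j$, from $\mathbf p_j$ to $\mathbf p_{j-1}$, with upper bound $1.1$;
- the *long bar* $j'$, from $\mathbf p_j$ to the support $\mathbf b_j=\bar{\mathbf p}_j+2\tau_j$, with upper bound $4.4$;
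- two *braces*, from $\mathbf p_j$ to the supports $\bar{\mathbf p}_j+\frac L5(3,4)$ and $\bar{\mathbf p}_j+\frac L5(-4,3)$, with upper bound $M$.

The short and long bars form the *chain*. There are no cables or obstacles. All members have $E_e=\overline\sigma_e=1$ and $\rho_e=\rho$. The load is
$$\mathbf f=\sum_{j=1}^n(\mathsf R_j-\mathsf R_{j'})^T.\tag{3.1}$$
For $n=1$ this is the deterministic force $(3,0)$. Assumptions (G1) and (G2) hold.

The quantity $\theta_j:=|\gamma_j+\gamma_{j'}|=O(\eta)$ measures the kink of the chain at node $j$. Put $\Theta:=\theta_1\cdots\theta_n$. The rigidity matrix $\mathsf R_{\rm ch}$ of the chain is block triangular. It is invertible when $\Theta\neq0$, which holds almost surely. Choose $K_1$ with $\mathrm P(\|\mathsf R_{\rm ch}^{-1}\|\le K_1)>0$. Then choose $L\ge2$ so large that
$$\frac{7n\Lambda K_1}{L-1}\le0.1,\qquad\frac{16n\sqrt\Lambda}{L-1}\le\eta.\tag{3.2}$$

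Each node has two nearly perpendicular braces. The displacements of the design $\overline{\mathbf x}$ therefore tend to zero uniformly as $M\to\infty$. We fix $M$ so that the strictly positive design $\overline{\mathbf x}$ is feasible in $(\mathscr P)$.

Let $\mathbf x^\circ$ be the design with the chain at its upper bounds and no braces. By (3.1), its forces are almost surely $s_j=\ell_j^2$ and $s_{j'}=-\ell_{j'}^2$. Thus $\mathbf x^\circ$ is feasible, and
$$\operatorname{val}(\mathscr P)\le5.5\,n\rho.\tag{3.3}$$

We first show that light designs cannot do without the chain.

**Lemma 3.1** *Suppose that $\mathbf 1^T\mathbf x\le6n\Lambda$ and that, almost surely, $\mathbf x$ has a state with $|s_e|\le x_e+0.1$ for all $e$. Then $x_e\ge0.7$ for every chain bar.*

*Proof* Choose a geometry at which these inequalities hold and $\|\mathsf R_{\rm ch}^{-1}\|\le K_1$. The absolute axial forces in the braces sum to at most $7n\Lambda/(L-1)$. By equilibrium, (3.1) and (3.2), the ratios $s_e/\ell_e^2$ in the chain differ from $\pm1$ by at most $0.1$. Hence $x_e\ge0.9\cdot0.96^2-0.1>0.7$. ∎

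Consider the set of designs
$$\mathscr K:=\{\mathbf x\ge\mathbf 0\mid\mathbf 1^T\mathbf x\le6n\Lambda,\ \ 0.5\le x_j\le1.2,\ \ 0.5\le x_{j'}\le4.8\ \text{ for all }j\},$$
and put $c_0:=4^{-n-1}\big/\big((L+1)\sqrt{40n}\big)$.

**Lemma 3.2** *Let $\mathbf x\in\mathscr K$ and $\mathbf x\ge\varepsilon\mathbf 1$ with $\varepsilon>0$. At every geometry with $\Theta<c_0\sqrt\varepsilon$, some chain bar has $|s_e|>1.1\,x_e$.*

*Proof* Let $\mathbf u$ be the displacement, so that the stresses are $\sigma_e=s_e/x_e=\mathsf B_e\mathbf u$. We assume that $|\sigma_e|\le1.1$ on the chain and prove that $\Theta\ge c_0\sqrt\varepsilon$.

Comparing with the statically admissible forces $\pm\ell_e^2$ in the chain, we get
$$\sum_ex_e\sigma_e^2\le\sum_{e\in\text{chain}}\ell_e^4/x_e\le40n.\tag{3.4}$$
Each brace thus has $|s_e|\le\sqrt{40n\cdot6n\Lambda}$. By (3.2), its axial force is at most $\eta$ in absolute value. Horizontal equilibrium at node 1 now reads $x_1\sigma_1-x_{1'}\sigma_{1'}/2=3+O(\eta)$, that is,
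$$\Big(x_1+\frac{x_{1'}}4\Big)\sigma_1-\frac{x_{1'}}4(\sigma_1+2\sigma_{1'})=3+O(\eta).$$
The first term is at most $2.4\cdot1.1=2.64$, and $x_{1'}/4\le1.2$. Hence $|\sigma_1+2\sigma_{1'}|\ge0.3-O(\eta)$. Since $\ell_1\sigma_1+\ell_{1'}\sigma_{1'}=(\gamma_1+\gamma_{1'})\cdot\mathbf u_1$, for small $\eta$ we obtain
$$\theta_1|\mathbf u_1|\ge1/4 .$$

Next we follow this displacement along the chain. All chain elongations $\ell_e\sigma_e$ are at most $3$ in absolute value. Nearly perpendicular unit vectors $\gamma,\gamma'$ satisfy
$$|\gamma\cdot\mathbf z|+|\gamma'\cdot\mathbf z|\ge|\mathbf z|/2\qquad\text{for all }\mathbf z\in\mathbb R^2.\tag{3.5}$$
For $j\ge2$, apply this to $\gamma_j$ and $\gamma_{(j-1)'}$. It gives $|\gamma_j\cdot\mathbf u_{j-1}|\ge|\mathbf u_{j-1}|/2-3$. The identity
$$(\gamma_j+\gamma_{j'})\cdot\mathbf u_j=\ell_j\sigma_j+\ell_{j'}\sigma_{j'}+\gamma_j\cdot\mathbf u_{j-1}$$
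then yields $\theta_j|\mathbf u_j|\ge|\mathbf u_{j-1}|/2-9$. For small $\eta$, every $\theta_j$ is at most $1/144$. By induction, $|\mathbf u_j|\ge36$ for all $j$, and $\theta_j|\mathbf u_j|\ge|\mathbf u_{j-1}|/4$ for $j\ge2$. Thus $\Theta|\mathbf u_n|\ge4^{-n}$.

By (3.4), the braces at node $n$ have strains of at most $\sqrt{40n/\varepsilon}$ in absolute value. Applying (3.5) to them gives $|\mathbf u_n|\le4(L+1)\sqrt{40n/\varepsilon}$. Hence $\Theta\ge c_0\sqrt\varepsilon$. ∎

**Lemma 3.3** *There is $c_1>0$ such that $\mathrm P(\Theta<t)\ge c_1^n\,t\,|\log t|^{n-1}/(n-1)!$ for $0<t<1$.*

*Proof* Condition on $\mathbf p_1,\dots,\mathbf p_{j-1}$. The line through $\mathbf p_{j-1}$ and $\mathbf b_j$ contains the point $(2\mathbf p_{j-1}+\mathbf b_j)/3$, which is within $2\eta/3$ of $\bar{\mathbf p}_j$. The disc of radius $\eta/3$ about this point lies in the range of $\mathbf p_j$. On that disc, $\theta_j$ is at most three times the distance from $\mathbf p_j$ to the line. So the conditional probability of $\{\theta_j<t\}$ is at least $c_1t$ for $0<t\le1$, with $c_1>0$ depending only on $\eta$.

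Let $\pi_j(t)=\mathrm P(\theta_1\cdots\theta_j<t)$. Then $\pi_1(t)\ge c_1t$, and for $j\ge2$
$$\pi_j(t)\ge c_1\int_\Omega\min\Big\{1,\frac t{\theta_1\cdots\theta_{j-1}}\Big\}\,d\mathrm P\ge c_1\int_t^1\pi_{j-1}(t/y)\,dy .$$
The claim follows by induction. ∎

The overstressed bar in Lemma 3.2 contributes at least $0.5\cdot0.1^2=1/200$ to $G$. Hence there is $c_2>0$, independent of $\rho$, such that for $0<\varepsilon<1$
$$\Gamma(\mathbf x)\ge\tfrac1{200}\,\mathrm P(\Theta<c_0\sqrt\varepsilon)\ge c_2\psi_n(\varepsilon)\qquad\text{if }\mathbf x\in\mathscr K,\ \mathbf x\ge\varepsilon\mathbf 1.\tag{3.6}$$

This gives the second half of the main result.

**Theorem 3.4** *Let $n\ge1$ and $\Lambda\ge1$. Suppose that $\mu(\varepsilon)\to\infty$, and that $\mu(\varepsilon_k)\psi_n(\varepsilon_k)\ge a>0$ along a sequence $\varepsilon_k\to0$. For the staircase truss with sufficiently small $\rho$, every limit point $\mathbf x$ of optimal solutions to $(\mathscr P^{\varepsilon_k})$ satisfies*
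$$w(\mathbf x)>\Lambda\operatorname{val}(\mathscr P).$$
*If $\mu(\varepsilon_k)\psi_n(\varepsilon_k)\to\infty$, this holds for every $\rho>0$.*

*Proof* Choose $\rho$ so that $w(\overline{\mathbf x})<ac_2$. In the second case we may instead discard finitely many $k$ and increase $a$.

Let $\mathbf x^k$ solve $(\mathscr P^{\varepsilon_k})$. For large $k$ the design $\overline{\mathbf x}$ is admissible in this problem, so $\mu(\varepsilon_k)\Gamma(\mathbf x^k)\le w(\overline{\mathbf x})<ac_2$. By (3.6), $\mathbf x^k\notin\mathscr K$. Moreover $\Gamma(\mathbf x^k)\to0$, so every limit point $\mathbf x$ is feasible in $(\mathscr P)$ by Lemma 2.1.

Suppose that $\mathbf 1^T\mathbf x<6n\Lambda$. By Lemma 3.1 and the upper bounds, $x_j\in[0.7,1.1]$ and $x_{j'}\in[0.7,4.4]$. All nonnegative designs near $\mathbf x$ then belong to $\mathscr K$, which is a contradiction. Thus $w(\mathbf x)\ge6n\Lambda\rho$, and (3.3) finishes the proof. ∎

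### 3.2 Consequences

For $\varepsilon\le0.1$ the design $\mathbf x^\circ+\varepsilon\mathbf 1$ lies in $\mathscr K$. By (3.6), Assumption 1 of Evgrafov and Patriksson (2003) fails at $\mathbf x^\circ$. The other hypotheses of their Theorem 2.4 hold, so that assumption cannot be deleted from it.

Applying Lemmas 2.2 and 3.2 to the same design gives $K\varepsilon\kappa^2\ge1/200$ almost surely on $\{\Theta<c_0\sqrt\varepsilon\}$. By Lemma 3.3, the order in Theorem 2.3 is therefore attained for every $n$.

The next result separates the two approximation schemes. A slowly growing penalty solves the staircase problem by Theorem 2.4, whereas the $\varepsilon$-relaxation does not, however small its lower bound.

**Corollary 3.5** *Let $0<\varepsilon\le0.05$ and $0<\beta\le0.1$. Suppose that a design of the staircase truss satisfies*
$$\beta\mathbf 1\le\mathbf x\le\overline{\mathbf x}+\beta\mathbf 1,\qquad|s_e|\le x_e+\varepsilon\quad\text{for all }e,\ \mathrm P\text{-a.s.}$$
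*Then $w(\mathbf x)>\Lambda\operatorname{val}(\mathscr P)$.*

*Proof* Otherwise $\mathbf x\in\mathscr K$, by (3.3) and Lemma 3.1. By Lemmas 3.2 and 3.3, with positive probability some chain bar has $|s_e|-x_e>0.1x_e\ge0.05$. This contradicts the relaxed constraint. ∎

Finally, absolute continuity alone cannot replace the bounded density in (G1).

**Corollary 3.6** *Let $\mu(\varepsilon)\to\infty$ and $\Lambda\ge1$. There are a four-bar truss with a deterministic load, an absolutely continuous distribution of its free node, and a sequence $\varepsilon_k\to0$ for which the conclusion of Theorem 3.4 holds.*

*Proof* Take $n=1$ and choose $\varepsilon_k\to0$ with $\mu(\varepsilon_k)\ge4^k$. Replace $\mathrm P$ by
$$\tfrac12\mathrm P+\sum_{k\ge1}2^{-k-1}\,\mathrm P(\,\cdot\mid\Theta<c_0\sqrt{\varepsilon_k}).$$
The null sets are unchanged, and so is $(\mathscr P)$. By Lemma 3.2, $\mu(\varepsilon_k)\Gamma(\mathbf x)\ge2^k/400$ for $\mathbf x\in\mathscr K$ with $\mathbf x\ge\varepsilon_k\mathbf 1$. The proof of Theorem 3.4 now applies. ∎

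## 4 Concluding remarks and further research

Under (G1) and (G2), Theorems 2.4 and 3.4 replace an assumption on the forces by an exact condition on the penalty parameter. For power laws the condition is $\alpha<1/2$, and using it requires no knowledge of the optimal topology.

Discretizing the measure does not repair a penalty that grows too fast. In the staircase truss with fixed $\varepsilon$, the integrand $G$ is jointly continuous in the design and the geometry. Weakly convergent discrete measures on the discs therefore give uniformly convergent objectives, and the limit points of their minimizers solve $(\mathscr P^\varepsilon)$.

Two questions remain open. The change of variables in the appendix works only in the plane, and we do not know the critical exponent for space trusses. Nor do we know whether the logarithmic factor is needed when the load is independent of the geometry.

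## A The proof of the tail estimate

We take the force vectors of the members as integration variables, in place of the node positions and the loads. Equilibrium then becomes a linear condition with constant coefficients.

Passing from a truss to its diagram of forces goes back to Maxwell (1864). We also use the projective invariance of statics (Crapo and Whiteley 1982), the correspondence between mechanisms and parallel redrawings (Whiteley 1996), and the necessary half of the count of Laman (1970). The final integral is estimated by power counting in the manner of Weinberg (1960).

### A.1 Reduction to statically determinate trusses

We first replace the obstacles by bars. Let $D$ be a closed disc containing the supports and all possible node positions. Choose $\mathbf c\in\mathbb R^2$ with $|\mathbf c\cdot\mathbf z|\le1/2$ on $D$ and $\mathbf c\cdot\nu\ne0$ for every contact normal $\nu$. Put $\alpha(\mathbf z)=1+\mathbf c\cdot\mathbf z$ and $\Phi(\mathbf z)=\mathbf z/\alpha(\mathbf z)$. The map $\Phi$ is a diffeomorphism near $D$, and differentiation gives
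$$\Phi(\mathbf z)-\Phi(\mathbf z')=\frac{\alpha(\mathbf z)}{\alpha(\mathbf z')}\Phi'(\mathbf z)(\mathbf z-\mathbf z'),\qquad\Phi(\mathbf z)-\frac{\nu}{\mathbf c\cdot\nu}=-\frac{\alpha(\mathbf z)}{\mathbf c\cdot\nu}\Phi'(\mathbf z)\nu.\tag{A.1}$$

Map all nodes and supports by $\Phi$. Replace an obstacle with normal $\nu$ by a bar to a new support at $\nu/(\mathbf c\cdot\nu)$. Write $\alpha_v=\alpha(\mathbf p_v)$, and relate the new displacements $\tilde{\mathbf u}$ to the old ones by $\mathbf u_v=\alpha_v^2\Phi'(\mathbf p_v)^T\tilde{\mathbf u}_v$. By (A.1), the rows of the new rigidity matrix take the values
$$\frac{\mathsf R_e\mathbf u}{\alpha_v\alpha_w}\quad\text{for a member }e=(v,w),\qquad-\frac{\nu\cdot\mathbf u_v}{\alpha_v\,\mathbf c\cdot\nu}\quad\text{for an obstacle at }v.$$
Again by (A.1), member lengths change by factors bounded above and away from zero, and the new bars have lengths bounded above and away from zero. Thus $\tilde{\mathsf A}=\mathsf D_1\mathsf A\mathsf D_2$, where $\mathsf D_1$ is diagonal and both factors and their inverses are uniformly bounded. Hence $\kappa\le K\tilde\kappa$. The new structure satisfies (G1), so we may assume that there are no obstacles.

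Next, join every free node to two additional distinct supports. This can only increase $\kappa$, and $\mathsf A$ now has rank $2n$ almost surely. Every independent set of rows $H'$ extends to a basis $H$, and $\|\mathsf A_{H'}^+\|\le\|\mathsf A_H^{-1}\|$. By a union bound over $H$ and the boundedness of the density, Theorem 2.3 follows from the next statement.

**Proposition A.1** *Consider a plane truss with fixed supports, $n$ free nodes and $2n$ members, such that $\det\mathsf R$ is not identically zero. Let $U\subset\mathbb R^{2n}$ be a ball, and put*
$$W_T=\{\mathbf p\in U\mid\det\mathsf R(\mathbf p)\ne0,\ \|\mathsf A(\mathbf p)^{-1}\|>T\}.$$
*Then $\operatorname{vol}W_T\le KT^{-1}(\log T)^{n-1}$ for $T\ge2$.*

We fix such a truss for the rest of the appendix.

### A.2 Force vectors as coordinates

Let $J$ be the rotation through $\pi/2$, acting on each planar component of a vector. For force densities $\mathbf q\in\mathbb R^{2n}$, define
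$$\Psi(\mathbf p,\mathbf q)=\mathbf F=(\mathbf F_e)_e\in\mathbb R^{4n},\qquad\mathbf F_e=q_e\mathbf d_e(\mathbf p).$$

**Lemma A.2** *On the open set where $\det\mathsf R(\mathbf p)\prod_eq_e\neq0$, the map $\Psi$ is injective and*
$$|\det\Psi'(\mathbf p,\mathbf q)|=|\det\mathsf R(\mathbf p)|\prod_e|q_e| .$$

*Proof* A variation gives $\dot{\mathbf F}_e=\dot q_e\mathbf d_e+q_e\dot{\mathbf d}_e$. Its components in the orthonormal frame $(\gamma_e,J\gamma_e)$ are
$$\ell_e\dot q_e+q_e\gamma_e\cdot\dot{\mathbf d}_e\qquad\text{and}\qquad-\frac{q_e}{\ell_e}\mathsf R_eJ\dot{\mathbf p}.$$
The derivative is thus block triangular, which gives the determinant.

Suppose that $\Psi(\mathbf p,\mathbf q)=\Psi(\mathbf p',\mathbf q')$. Then $\mathbf d_e(\mathbf p')$ is parallel to $\mathbf d_e(\mathbf p)$ for all $e$. This means that $\mathsf R(\mathbf p)J(\mathbf p'-\mathbf p)=\mathbf 0$. Hence $\mathbf p'=\mathbf p$, and then $\mathbf q'=\mathbf q$. ∎

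Define $(\nabla\mathbf u)_e=\mathbf u_v-\mathbf u_w$, where vectors in $\mathbb R^{2n}$ are extended by zero at the supports. Let $\mathbf a_e$ be the position of the support at the end of $e$, with $\mathbf a_e=\mathbf 0$ if both ends are free. Then $\mathbf d_e=(\nabla\mathbf p)_e-\mathbf a_e$. Introduce the linear map
$$\mathsf Z\mathbf F=\big(\nabla^T\mathbf F,\ m(\mathbf F)\big),\qquad m(\mathbf F)=\sum_eJ\mathbf a_e\cdot\mathbf F_e .$$
It does not depend on $\mathbf p$.

If $\mathbf F=\Psi(\mathbf p,\mathbf q)$ and $\mathbf f=\mathsf R(\mathbf p)^T\mathbf q$, then $\nabla^T\mathbf F=\mathbf f$. Also $\sum_eJ\mathbf d_e\cdot\mathbf F_e=0$, which is the balance of moments $m(\mathbf F)=J\mathbf p\cdot\mathbf f$. So there is a constant $K_0$ such that $|\mathsf Z\mathbf F|\le K_0$ whenever $\mathbf p\in U$ and $|\mathbf f|\le1$.

**Lemma A.3** *With $Y_T=\{\mathbf F\mid|\mathsf Z\mathbf F|\le K_0,\ |\mathbf F|>T/2\}$, we have*
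$$\operatorname{vol}W_T\le K\int_{Y_T}\frac{d\mathbf F}{\prod_e|\mathbf F_e|}.\tag{A.2}$$

*Proof* Let $V$ be the set of pairs $(\mathbf p,\mathbf f)$ with $\mathbf p\in W_T$, $|\mathbf f|\le1$ and $|\mathsf A^{-T}\mathbf f|>T/2$. The last inequality holds whenever the component of $\mathbf f$ along a leading right singular vector of $\mathsf A^{-T}$ exceeds $1/2$. Hence $\operatorname{vol}W_T\le K\operatorname{vol}V$.

Substitute $\mathbf f=\mathsf R^T\mathbf q$, discard the null set where some $q_e$ vanishes, and apply Lemma A.2. The determinant of $\mathsf R$ cancels:
$$d\mathbf p\,d\mathbf f=|\det\mathsf R|\,d\mathbf p\,d\mathbf q=\frac{d\mathbf F}{\prod_e|q_e|}=\prod_e\frac{\ell_e}{|\mathbf F_e|}\;d\mathbf F .$$
The lengths are bounded on $U$. The entries of $\mathsf A^{-T}\mathbf f$ are $q_e\ell_e$, so $|\mathbf F|=|\mathsf A^{-T}\mathbf f|$. Therefore $V$ is mapped injectively into $Y_T$, up to a null set. ∎

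### A.3 Counting members

For a nonempty set $S$ of members, let $\mathsf Z_S$ be the restriction of $\mathsf Z$ to force vectors supported on $S$. Put
$$\delta(S)=\operatorname{rank}\mathsf Z_S-|S| .$$
Call $S$ *tight* if $|S|\ge2$ and $\delta(S)=1$.

**Lemma A.4** *Every nonempty set $S$ has $\delta(S)\ge1$. A strictly increasing sequence of tight sets has at most $n$ terms.*

*Proof* Let $\nabla_S$ consist of the components of $\nabla$ indexed by $S$. It acts in the same way on both coordinates. Its range is therefore invariant under $J$, and its rank is $2r(S)$ for an integer $1\le r(S)\le n$. Put $\chi(S)=0$ if $m$ vanishes on $\ker\nabla_S^T$, and $\chi(S)=1$ otherwise. Both $r$ and $\chi$ are nondecreasing in $S$, and
$$\delta(S)=2r(S)+\chi(S)-|S| .$$

Fix $\mathbf p$ with $\det\mathsf R(\mathbf p)\ne0$. The matrix $\mathsf R_S$ is the composition of $\nabla_S$ with the map $(\mathbf z_e)\mapsto(\mathbf d_e\cdot\mathbf z_e)$. So $|S|=\operatorname{rank}\mathsf R_S\le2r(S)$, which gives $\delta(S)\ge1$ if $\chi(S)=1$.

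If $\chi(S)=0$, then $(J\mathbf a_e)_{e\in S}$ lies in the range of $\nabla_S$. Hence so does $(J\mathbf d_e)_{e\in S}$. This vector is nonzero and is annihilated by the second map in the composition. Thus $|S|\le2r(S)-1$, and again $\delta(S)\ge1$.

A tight set has $|S|=2r(S)+\chi(S)-1\ge2$. Along a strictly increasing sequence of tight sets, $r+\chi$ therefore increases strictly. It takes its values in $\{2,\dots,n+1\}$. ∎

### A.4 Summation over scales

*Proof (of Proposition A.1)* We may assume that $T>2\sqrt{2n}$. For a vector $\mathbf k$ of nonnegative integers, let $Q_{\mathbf k}$ be the cell defined by
$$|\mathbf F_e|\le1\ \text{ if }k_e=0,\qquad2^{k_e-1}<|\mathbf F_e|\le2^{k_e}\ \text{ if }k_e\ge1 .$$
Let $I_{\mathbf k}$ be its contribution to the integral in (A.2). Put $N=\max_ek_e$ and $S_j=\{e\mid k_e\ge j\}$ for $1\le j\le N$. Only cells with $2^N\ge T/(2\sqrt{2n})$ meet $Y_T$, and these have $N\ge1$. The proof has three steps.

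*One cell.* Fix the vectors $\mathbf F_e$ with $k_e=0$. List the remaining scalar coordinates in order of nonincreasing $k_e$. Call a coordinate *basic* if its column in $\mathsf Z$ is not spanned by the columns listed before it. The $2|S_j|$ coordinates belonging to $S_j$ form an initial segment of the list. Exactly $|S_j|-\delta(S_j)$ of them are therefore nonbasic.

Once the nonbasic coordinates are fixed, the condition $|\mathsf Z\mathbf F|\le K_0$ confines the basic ones to a set of volume at most $K$. Indeed, their columns are independent, and only finitely many sets of columns can occur. A nonbasic coordinate of $\mathbf F_e$ ranges over an interval of length at most $2\cdot2^{k_e}$. The listed coordinates thus fill a volume of at most
$$K\prod_{j=1}^N2^{|S_j|-\delta(S_j)}.$$
On the cell, $\prod_{e\in S_1}|\mathbf F_e|^{-1}\le K\prod_j2^{-|S_j|}$. Each member with $k_e=0$ contributes the factor $\int_{|\mathbf z|\le1}|\mathbf z|^{-1}d\mathbf z=2\pi$. Hence
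$$I_{\mathbf k}\le K\prod_{j=1}^N2^{-\delta(S_j)}.\tag{A.3}$$

*Single members.* Suppose that the cell meets $Y_T$ and that $S_j=\{e\}$. Then $k_e=N$, and all other force vectors have length at most $2^{j-1}$. Equilibrium at a free end of $e$ gives $2^{N-1}\le K_0+2n\,2^{j-1}$, so $2^{N-j}\le K_0+2n$. The number of such indices $j$ is therefore bounded by a constant. By Lemma A.4, every other set that is not tight has $\delta\ge2$. So (A.3) yields
$$I_{\mathbf k}\le K\,2^{-N}\,2^{-\#\{j\,\mid\,S_j\text{ is not tight}\}}.\tag{A.4}$$

*All cells.* Fix $N$. The vector $\mathbf k$ is determined by the distinct sets among $S_1\supset\dots\supset S_N$ and their multiplicities, which sum to $N$. The number of possible sequences of distinct sets depends only on $n$.

Fix one such sequence, together with the multiplicities of its sets that are not tight. By Lemma A.4 it has at most $n$ tight sets. Their multiplicities have a prescribed sum, so they can be chosen in at most $N^{n-1}$ ways. Summing the last factor of (A.4) over each of the other multiplicities gives at most $\sum_{i\ge1}2^{-i}=1$. The cells with a given $N$ thus contribute at most $K2^{-N}N^{n-1}$.

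Summing over all $N$ with $2^N\ge T/(2\sqrt{2n})$ gives $KT^{-1}(\log T)^{n-1}$. By Lemma A.3 this proves Proposition A.1, and with it Theorem 2.3. ∎
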